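# Separating Representations of Program Invariants over Algebraic Data Types without Quantifier Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariants of programs over algebraic data types (ADTs) can be represented by first-order formulas, by first-order formulas with size constraints, or by tree automata. Kostyukov, Mordvinov and Fedyukovich showed that automata are incomparable with both kinds of formulas. Their proof goes through quantifier elimination, normal forms and two pumping lemmas. In this paper, we give a short self-contained proof that needs none of these. It rests on one fact: a permutation of ground terms cannot change the truth value of a formula if it commutes with the constructors deep enough into the arguments, and preserves sizes when the formula mentions them. This holds for every finite ADT signature and for arbitrary predicates on sizes. We also recover the pumping lemma for formulas without size constraints. For expanding signatures and Presburger constraints, we prove a corrected version of the second pumping lemma, whose published statement fails in a corner case.

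## 1 Introduction

A verifier that searches for a safe inductive invariant can succeed only if it can write one down. For programs over ADTs, three languages of invariants are in use: first-order formulas (the class Elem), first-order formulas with size constraints (SizeElem), and tree automata (Reg). Kostyukov, Mordvinov and Fedyukovich [9] determined how they compare. Their main expressiveness result, summarized in their Figure 3, is that Reg is incomparable with both Elem and SizeElem.

The difficult part is to show that some regular invariant has no substitute in SizeElem. The proof in [9] starts from the quantifier elimination theorem of Zhang, Sipma and Manna [12]. It then rewrites formulas into a normal form with six restrictions, decomposes the size constraints into linear sets, and builds pumped terms using a counting assumption on the signature.

In this paper, we replace this chain by an induction on formulas. We take a size-preserving permutation of ground terms that commutes with the constructors near the top of a tuple. When a quantifier picks a new term, we repair the permutation by making it commute with the constructors at *all* terms of a few chosen sizes. The result is automatically a permutation again, so no terms have to be counted and no arithmetic has to be analyzed.

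Our first contribution is the resulting proof of the whole comparison (Sec. 4 and 5), which cites no other result. The separation of Reg from SizeElem uses only Lemmas 1 and 2, Theorem 1(a) and the permutation of Sec. 2. It remains valid with arbitrary predicates on sizes. The same argument extends the undefinability result for the case study of [9] from Elem to SizeElem (Sec. 6).

Our second contribution concerns the pumping lemmas, which the comparison no longer needs (Sec. 7). We derive the lemma for Elem in full. The lemma for SizeElem is false as printed, and we give a counterexample. We prove a corrected version for expanding signatures, which yields the printed conclusion whenever the pumped sort is recursive.

## 2 Motivating Example

In this section, we explain the idea on the program that separates Reg from SizeElem.

**Example 1** (*EvenLeft* [9])**.** Over the datatype $Tree ::= leaf \mid node(Tree,Tree)$, consider the clauses

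$$P(leaf),\qquad P(x)\to P(node(node(x,y),z)),\qquad P(x)\wedge P(node(x,y))\to\bot .$$

Let $\ell(t)$ count the $node$ constructors on the leftmost branch of $t$. The first two clauses put every tree with even $\ell$ into $P$, and the third then excludes every other tree. So the only invariant is $\{t\mid \ell(t)\text{ is even}\}$.

Now let

$$x_0=node(node(leaf,leaf),leaf),\qquad y_0=node(leaf,node(leaf,leaf)),$$
$$x_{j+1}=node(x_j,leaf),\qquad y_{j+1}=node(y_j,leaf).$$

The trees $x_j$ and $y_j$ have the same size, and $\ell(x_j)=\ell(y_j)+1$. Let $h$ exchange $x_j$ with $y_j$ for every $j$ and fix all other trees. Then $h$ preserves sizes, and it commutes with the constructors at $leaf$ and at $x_1,x_2,\dots$.

If $h$ were an automorphism, no formula could distinguish $x_j$ from $y_j$. But $h$ fails to commute with $node$ at some trees, such as $x_0$ and $node(leaf,x_5)$, and a quantifier may pick one of them. In Sec. 4 we show that a bounded number of such failures can be repaired without changing the image of $x_j$, provided that $j$ is large.

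## 3 Preliminaries

**Terms.** We fix an ADT signature with finitely many sorts and constructors, in which every sort is inhabited. *Term* means ground term, unless variables are mentioned. The *size* of a term is its number of constructor occurrences, and its *height* is the number of constructors on a longest branch. The *children* of $f(v_1,\dots,v_k)$ are $v_1,\dots,v_k$. A *chain* is a sequence of terms in which each member after the first is a child of the previous one.

A *position* $p$ of a tuple $\bar a$ consists of an entry and a downward path in it. Its *depth* is the length of the path, and $p(\bar a)$ is the subterm found there. We write $sub_d(\bar a)$ for the set of terms that occur at depth less than $d$ in $\bar a$. Its cardinality is bounded in terms of $d$ and the length of $\bar a$.

**Representation classes.** A relation on terms is in Elem if it is first-order definable from the constructors and equality. It is in SizeElem if the definition may also use a sort $Int$, Presburger arithmetic and the function $size$. It is in Reg if there is a deterministic bottom-up finite tree automaton such that membership of a tuple depends only on the states reached on its entries.

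A *program* is a finite system of constrained Horn clauses. An *invariant* is an interpretation of its predicates by relations on terms that satisfies all clauses, including the queries. A program *belongs to* a class if it has an invariant whose relations are all in that class.

**Permutations.** A *permutation* is a sort-preserving bijection on the set of all terms. A sort-preserving injection defined on finitely many terms extends to a permutation. If the injection preserves sizes, the permutation can be chosen to preserve them too.

**Definition 1.** A map $h$ *respects* the term $v=f(v_1,\dots,v_k)$ if $h(v)=f(h(v_1),\dots,h(v_k))$. A permutation is *$d$-faithful on $\bar a$* if it respects every member of $sub_d(\bar a)$.

If $h$ is $d$-faithful on $\bar a$, then $\bar a$ and $h\bar a$ have the same positions $p$ of depth at most $d$, and $p(h\bar a)=h(p(\bar a))$ for each of them. In particular, $h^{-1}$ is $d$-faithful on $h\bar a$.

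## 4 Locality of First-Order Invariant Representations

In this section, we show how to repair a permutation, first with size constraints and then without them. Both repairs keep the image of the given tuple for the following reason.

**Lemma 1.** *Let $h$ be $m$-faithful on $\bar a$, and let $J$ be a set of terms with no chain of $m+1$ members. Let $H$ be a map defined at least on the entries of $\bar a$, the members of $J$ and their children. Suppose that $H$ respects every member of $J$, and agrees with $h$ on every other term of its domain that occurs at depth at most $m$ in $\bar a$. Then $H\bar a=h\bar a$.*

*Proof.* Suppose that the maps differ on an entry $v_0$. If they differ on a term $v_j$ at depth $j\le m$, then $v_j\in J$. If moreover $j<m$, then both maps respect $v_j$, so they differ on a child $v_{j+1}$. This gives a chain $v_0,\dots,v_m$ in $J$, a contradiction. □

### 4.1 Repair with Size Constraints

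**Lemma 2.** *Let $I$ be a set of at most $m$ terms, and let $h$ be a size-preserving permutation that is $m$-faithful on $\bar a$. Then some size-preserving permutation $H$ respects every member of $I$ and satisfies $H\bar a=h\bar a$.*

*Proof.* Let $J$ be the set of all terms that have the same size as some member of $I$. For $v=f(v_1,\dots,v_k)$, define recursively

$$H(v)=\begin{cases} f(H(v_1),\dots,H(v_k)), & \text{if } v\in J,\\ h(v), & \text{otherwise.}\end{cases}$$

This map preserves sorts and sizes. By induction on $s$, it permutes the finite set of terms of size $s$. Indeed, on this set it either equals $h$, or it is given by the first line and inherits injectivity from smaller terms. Sizes decrease strictly along a chain, so a chain in $J$ has at most $m$ members. Lemma 1 gives $H\bar a=h\bar a$. □

### 4.2 Repair without Size Constraints

Without sizes we have more freedom: terms far from $\bar a$ can be sent to very tall terms.

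**Lemma 3.** *Let $I$ be a set of at most $m$ terms that includes all terms of finite sorts, and let $h$ be a permutation that is $2m$-faithful on $\bar a$. Then some permutation $H$ respects every member of $I$ and satisfies $H\bar a=h\bar a$.*

*Proof.* Let $N$ consist of the entries of $\bar a$, the members of $I$ and their children. Call a member of $N\setminus I$ *near* if it occurs at depth at most $m$ in $\bar a$, and *far* otherwise. Let $z_1,\dots,z_r$ be the far terms, and let $e_0$ bound the heights of the entries of $h\bar a$.

Put $H(w)=h(w)$ for near $w$. These images are subterms of $h\bar a$, so their heights are at most $e_0$. The sort of $z_j$ is infinite, so we can choose $H(z_j)$ of that sort with height $e_j>e_{j-1}+m$. Define $H$ on $I$ recursively so that it respects every member. By Lemma 1, $H\bar a=h\bar a$. It remains to show that $H$ is injective on $N$, since it then extends to a permutation.

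The image of a member of $I$ is built from images of near and far terms by at most $m$ layers of constructors. Its height is at most $e_0+m$ if no far term is used. It lies in $(e_j,e_j+m]$ if $z_j$ is the used far term of largest index. Hence $z_j$ is the only member of $N$ whose image has height $e_j$.

Suppose that $H(v)=H(w)$ with $v\ne w$, and that this image is as small as possible. The terms are not both in $I$, since two distinct children would then give a smaller collision. Neither is far, by the previous paragraph. So we may assume that $v$ is near, and then

$$h(v)=H(w),\qquad v\neq w. \tag{1}$$

As long as $w\in I$, the map $H$ respects $w$ and $h$ respects $v$, so we can replace $v,w$ by corresponding children that satisfy (1). There are at most $m$ such steps, so $v$ does occur at depth less than $2m$ before each of them. In the end $w\notin I$, and $H(w)=h(v)$ is a subterm of $h\bar a$. Thus $w$ is not far. So $w$ is near and $h(w)=h(v)$, which contradicts $v\ne w$. □

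### 4.3 The Locality Theorem

**Theorem 1** (Locality)**.**

(a) *Let $\varphi(\bar x,\bar n)$ be a formula with size constraints, where $\bar n$ are integer variables and arbitrary relations on $Int$ are allowed. There is $d\geq1$ such that $\varphi(\bar a,\bar n)\Leftrightarrow\varphi(h\bar a,\bar n)$ for all $\bar a,\bar n$ and every size-preserving permutation $h$ that is $d$-faithful on $\bar a$.*

(b) *If $\varphi$ has no size constraints, the same holds without requiring $h$ to preserve sizes.*

*Proof.* By introducing quantified variables, we may assume that each atom is $x=y$, $x=f(y_1,\dots,y_k)$, $size(x)=n$, or an atom about integer variables only. We use induction on $\varphi$.

For atoms, $d=1$ works: $h$ is injective, respects the values of the variables and, in case (a), preserves sizes. For Boolean connectives and integer quantifiers, take the largest depth needed by the subformulas.

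Let $\varphi=\exists y.\,\psi(\bar x,y,\bar n)$ with $y$ of an ADT sort, and let $d$ work for $\psi$. Let $I(\bar a,b)$ consist of $sub_d(\bar a,b)$ and all terms of finite sorts. Choose $m$ that bounds its cardinality for all $\bar a,b$. We claim that $2m$ works for $\varphi$.

Let $h$ be $2m$-faithful on $\bar a$, and suppose that $\psi(\bar a,b,\bar n)$ holds. Apply Lemma 2 in case (a), or Lemma 3 in case (b), to $I(\bar a,b)$. The resulting permutation $H$ is $d$-faithful on $(\bar a,b)$ and satisfies $H\bar a=h\bar a$. By induction, $\psi(h\bar a,H(b),\bar n)$ holds, and so does $\varphi(h\bar a,\bar n)$. For the converse, apply the same argument to $h^{-1}$ and $h\bar a$. □

Intuitively, a formula sees only the constructors, equalities and sizes that occur within a fixed depth of its arguments.

## 5 Comparison of the Expressive Power

In this section, we prove the comparison theorem. Besides *EvenLeft*, it involves four programs from [9] over $Nat::=Z\mid S(Nat)$. We write $k$ for $S^k(Z)$. The program *Even* consists of

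$$even(Z),\qquad even(x)\to even(S(S(x))),\qquad even(x)\wedge even(S(x))\to\bot .$$

Each of the other three has two binary predicates, a query saying that they are disjoint, and the following facts:

- *IncDec*: $inc(Z,S(Z))$ and $dec(S(Z),Z)$;
- *Diag*: $eq(x,x)$, $diseq(S(x),Z)$ and $diseq(Z,S(y))$;
- *LtGt*: $lt(Z,S(y))$ and $gt(S(x),Z)$.

Every binary predicate $R$ except $eq$ also has the clause $R(x,y)\to R(S(x),S(y))$. Thus, in every invariant, $eq$, $diseq$, $lt$ and $gt$ contain $=$, $\ne$, $<$ and $>$, respectively.

**Theorem 2** ([9, Figure 3])**.** *Membership of the five programs in the three classes is as follows.*

| Program | Elem | SizeElem | Reg |
|---|---|---|---|
| *IncDec* | yes | yes | yes |
| *Diag* | yes | yes | no |
| *Even* | no | yes | yes |
| *LtGt* | no | yes | no |
| *EvenLeft* | no | no | yes |

*In particular, Elem is strictly contained in SizeElem, and Reg is incomparable with both. Moreover, EvenLeft stays outside SizeElem when arbitrary relations on $Int$ are added.*

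*Proof.* We use Elem ⊆ SizeElem throughout.

**The positive entries.** For *IncDec*, the formulas $y=S(x)$ and $x=S(y)$ define an invariant. So do the regular relations $y\equiv x+1$ and $x\equiv y+1 \pmod 3$. For *Diag*, take $x=y$ and $x\ne y$. For *LtGt*, compare $size(x)$ with $size(y)$. For *Even*, take the terms of odd size, which form both a SizeElem set and a regular set. For *EvenLeft*, a two-state automaton computes $\ell \bmod 2$.

***EvenLeft* is not in SizeElem.** Suppose that a formula defines its invariant, and take $d$ from Theorem 1(a). The permutation $h$ of Sec. 2 preserves sizes. It is $d$-faithful on $x_d$, because $sub_d(x_d)\subseteq\{leaf,x_1,\dots,x_d\}$. So the formula does not distinguish $x_d$ from $y_d$. But exactly one of them has even $\ell$.

***Even* and *LtGt* are not in Elem.** Take $d$ from Theorem 1(b) for the formula defining $even$ or $lt$. Let $h$ exchange $k$ with $k+2d+1$ for $d\le k\le 2d$ and fix all other terms. It exchanges $2d$ with $4d+1$ and is $d$-faithful on both. For *Even*, $even(2d)$ now gives $even(4d+1)$, although $even(4d)$ holds. For *LtGt*, $lt(2d,4d+1)$ gives $lt(4d+1,2d)$, although $gt(4d+1,2d)$ holds. In both cases the query is violated.

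***Diag* and *LtGt* are not in Reg.** The automaton for $eq$ or $lt$ reaches the same state on two numbers $i<j$. Then $eq(i,i)$ gives $eq(i,j)$, although $diseq(i,j)$ holds. Likewise, $lt(i,j)$ gives $lt(j,i)$, although $gt(j,i)$ holds. □

## 6 Case Study

In this section, we revisit the type checker for the simply typed lambda calculus from [9, Sec. 5]. Environments, expressions and types are ADTs. Expressions are built by $var$, $abs$ and $app$ from variable names and contain no types. The definite clauses are the typing rules for $typeCheck(\Gamma,e,t)$. The query says that for every $e$ there are types $a,b$ such that $typeCheck(empty,e,(a\to b)\to a)$ fails. This system has a regular invariant but no Elem invariant [9]. Size constraints do not help.

**Proposition 1.** *The system has no invariant in SizeElem.*

*Proof.* Suppose that a formula defines an invariant $L$, and take $d$ from Theorem 1(a). Let $o$ be a primitive type, $\iota=o\to o$, and $id=\lambda v.v$. Let $e$ be $id$ under $d+1$ further abstractions. For a type $\tau=(a\to b)\to a$, put

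$$x_0=\tau\to\iota,\qquad y_0=\iota\to\tau,\qquad x_{j+1}=\iota\to x_j,\qquad y_{j+1}=\iota\to y_j .$$

The typing rules give $(empty,e,x_d)\in L$. The permutation that exchanges each $x_j$ with $y_j$ and fixes everything else preserves sizes and is $d$-faithful on this triple. Hence $(empty,e,y_d)\in L$. Using the application rule $d+1$ times gives $(empty,\ e\;id\cdots id,\ \tau)\in L$. This expression does not depend on $a$ and $b$, so the query is violated. □

## 7 Pumping Lemmas

In this section, we show that locality also yields the pumping lemmas. We write $\bar g[P\leftarrow t]$ for the result of putting $t$ at every position in $P$.

**Lemma 4** (Pumping Lemma for Elem, [9, Lemma 6])**.** *For every relation $L$ in Elem there is $K$ with the following property. Let $\bar g\in L$, and let $p$ be a position of $\bar g$ of depth greater than $K$. Then there is a set $P\ni p$ of positions, all carrying the term $p(\bar g)$, such that $\bar g[P\leftarrow t]\in L$ for all sufficiently tall $t$ of the sort of $p(\bar g)$.*

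*Proof.* See Appendix A.1. □

Let $\mathbb T^k_\sigma$ be the set of terms of sort $\sigma$ and size $k$, and let $\mathbb S_\sigma=\{k\mid\mathbb T^k_\sigma\ne\emptyset\}$. A signature is *expanding* [8] if, for all $\sigma$ and $j$, we have $|\mathbb T_\sigma^k|\ge j$ for all but finitely many $k\in\mathbb S_\sigma$.

**Lemma 5** (Pumping Lemma for SizeElem)**.** *Let the signature be expanding. For every relation $L$ in SizeElem there is $K$ with the following property. Let $\bar g\in L$, let $p$ be a position of $\bar g$ of depth greater than $K$, and let $p(\bar g)$ have sort $\sigma$ and size $c$. Then there are $q\ge1$ and $k_0$ such that, for every $t$ of sort $\sigma$ and size $c+kq$ with $k\ge k_0$, some tuple in $L$ has $t$ at $p$ and the same constructors as $\bar g$ on the path above $p$.*

*Proof.* See Appendix A.2. □

The tuple in the conclusion arises from $\bar g$ by putting $t$ at $p$ and replacing subterms off the path to $p$. This is the form used in [9, Lemma 7], with positions read in the whole tuple as in the proof given there. That lemma takes $p$ to be a leaf position of an infinite sort $\sigma$. It further asserts that the admissible sizes include an infinite linear subset of $\mathbb S_\sigma$, which can fail.

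**Example 2.** Add to $Tree$ the datatypes

$$Opt::=none\mid some(Tree),\qquad Seq::=end(Opt)\mid more(Seq,Tree).$$

The signature is expanding, since the number of trees of each odd size tends to infinity. All trees have odd size, so a term of sort $Seq$ has even size exactly when it ends in $end(none)$. Let $L$ be the set of such terms. Take an arbitrarily long $g\in L$, and let $p$ be the position of $none$, a leaf of the infinite sort $Opt$. Putting any other term at $p$ leaves $L$, however the subterms off the path are changed.

The proof in [9] treats $\mathbb S_\sigma$ as a linear set, whereas here $\mathbb S_{Opt}=\{1,2,4,6,\dots\}$. The printed conclusion does hold whenever $c+q'\mathbb N\subseteq\mathbb S_\sigma$ for some $q'\ge1$: use the sizes $c+kqq'$ with $k\ge k_0$ in Lemma 5. This condition is met if $\mathbb S_\sigma$ is infinite and linear. It is also met if $\sigma$ is *recursive*, meaning that some term of sort $\sigma$ has a proper subterm of sort $\sigma$, since the surrounding context can then be iterated on $p(\bar g)$. The application to $Tree$ in [9] is therefore unaffected.

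## 8 Related Work

**Invariant representations.** The three classes, the programs, the comparison theorem and the idea of pumping first-order ADT languages are due to Kostyukov, Mordvinov and Fedyukovich [9]. We know of no other proof of the separation from SizeElem. The invariants in the positive entries of Theorem 2 are theirs, and the argument against Reg is the usual pigeonhole argument for automata [3].

**Term algebras.** Quantifier elimination for term algebras goes back to Mal'cev [10], and Zhang, Sipma and Manna [12] extended it to size constraints. For Presburger constraints, locality can be read off from such theorems. What we add is a direct proof. The closest work that avoids elimination is by Carolillo, Jia, Khoussainov and Sklinos [1], who prove completeness of theories of one-sorted term algebras, without sizes, by an Ehrenfeucht–Fraïssé game. Their strategy of copying the top part of a term, to a depth that shrinks with each round, is related to our Lemma 3.

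In Appendix A, Lemma A.1 is a form of the classical independence of disequations [2]. The counting condition in Lemma A.2 follows the counting constraints of [12]; see also [8].

**Locality.** Proving undefinability by locality is a standard method, originating with Gaifman [4]. Maintaining a global bijection that changes between rounds is the idea of Hella's bijective games [6], which also give locality for logics with counting [7]. Gaifman's theorem does not apply directly here, because any two trees are adjacent through the graph of $node$. We have not seen the size-by-size repair of Lemma 2 elsewhere.

## 9 Conclusion

We have reproved the comparison of Elem, SizeElem and Reg by repairing permutations of ground terms. Each first-order undefinability result then follows from one explicit permutation. The comparison needs neither quantifier elimination nor any property of Presburger arithmetic. Semilinear sets and expanding signatures enter only in the corrected pumping lemma for SizeElem.

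## A Proofs of the Pumping Lemmas

Fix $d\ge1$ and a tuple $\bar a$. Call the members of $sub_{d+1}(\bar a)$ *nodes*. A node is *inner* if it is in $sub_d(\bar a)$, and *frontier* otherwise. Let $m$ bound the number of nodes for all tuples of this length.

An *assignment* is a sort-preserving map $\theta$ from nodes to terms that respects the inner nodes. It is determined by its frontier values, which are arbitrary. An injective assignment extends to a permutation that is $d$-faithful on $\bar a$.

**Lemma A.1.** *Let $\theta$ be an injective assignment and $z$ a frontier node. Among the frontier values, change only the one at $z$. For all but at most $m^2$ new values, the resulting assignment is injective.*

*Proof.* Regard the new value as a variable $X$. The images of two distinct nodes are then distinct terms in $X$, since they differ at $X=\theta(z)$. Two such terms agree for at most one value of $X$. Indeed, at a topmost position where they differ, either two constructors clash, or $X$ faces a term that properly contains $X$, or $X$ faces a ground term. □

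### A.1 Pumping Lemma for Elem

*Proof of Lemma 4.* Take $d$ from Theorem 1(b), and let $K=m$. The subterms on the path to $p$ are distinct, so one at depth at most $m$ is not inner. Let $u$ be the first such subterm. It is a frontier node. Let $r$ be the rest of the path, leading from $u$ to $p$.

Start from the identity assignment and change the value at $u$ to $u[r\leftarrow t]$. By Lemma A.1, the new assignment $\theta$ is injective for all but finitely many $t$. For these $t$, Theorem 1(b) gives $\theta\bar g\in L$. Finally, $\theta\bar g=\bar g[P\leftarrow t]$, where $P$ consists of the positions reached by descending through inner nodes to an occurrence of $u$ and then following $r$. All of them carry $p(\bar g)$, and $p\in P$. □

### A.2 Pumping Lemma for SizeElem

A set is *linear* if it has the form $\mathbf b+\mathbb N\mathbf q_1+\dots+\mathbb N\mathbf q_l$ with vectors over $\mathbb N$, and *semilinear* if it is a finite union of linear sets. We use two classical results. First, a subset of $\mathbb N^k$ is Presburger-definable exactly when it is semilinear [5]. Second, the lengths of the words of a context-free language form a semilinear set [11]. In particular, $\mathbb S_\sigma$ is semilinear, since terms in prefix notation form such a language.

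The *$d$-pattern* of $\bar a$ records its positions of depth at most $d$, which of them carry equal terms, and the constructors at depth less than $d$. Tuples of given sorts have finitely many $d$-patterns. The tuples with the same pattern as $\bar a$ are exactly its images under injective assignments.

The *size vector* $s(\bar a)$ lists the sizes of the nodes, in an order fixed by the pattern. Two tuples with the same pattern and size vector are related by a size-preserving $d$-faithful permutation. For a pattern $\delta$, put

$$W(\varphi,\delta)=\{(s(\bar a),\bar n)\mid \bar a\text{ has pattern }\delta\text{ and }\varphi(\bar a,\bar n)\text{ holds}\}.$$

**Lemma A.2.** *If the signature is expanding, then $W(\varphi,\delta)$ is Presburger-definable for every SizeElem formula $\varphi$, every $d\ge 1$ and every $d$-pattern $\delta$.*

*Proof.* First let $\varphi=\top$. A vector $(s_v)$ indexed by the nodes is a size vector for $\delta$ exactly when:

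1. $s_v=1+s_{v_1}+\dots+s_{v_k}$ for each inner node $v=f(v_1,\dots,v_k)$;
2. for each node $v$, of sort $\sigma$, at most $|\mathbb T_\sigma^{s_v}|$ nodes $w$ of sort $\sigma$ have $s_w=s_v$.

Necessity is clear. For sufficiency, build an injective assignment in increasing order of $s_v$. At each value, treat the inner nodes first. Their images are forced, have the right size by condition 1, and are distinct by injectivity on children. Then give the frontier nodes unused terms, which exist by condition 2. Both conditions are Presburger-definable, because for $j\ge1$ the set $\{k\mid |\mathbb T_\sigma^k|\ge j\}$ differs from $\mathbb S_\sigma$ by a finite set.

Now use induction on $\varphi$, with atoms as in Theorem 1. We may take $d$ as large as we like, since the set for a pattern is a finite union of projections of the sets for its deeper refinements. An atom is either decided by $\delta$ or is a Presburger condition on the size vector and $\bar n$. Disjunction gives a union, and an existential integer quantifier gives a projection. An existential term quantifier gives a finite union of projections, over the patterns that extend $\delta$ by one entry. For negation, take $d$ large enough for Theorem 1(a). The truth of $\varphi$ on tuples with pattern $\delta$ then depends only on the size vector and $\bar n$, so

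$$W(\neg\varphi,\delta)=W(\top,\delta)\setminus W(\varphi,\delta).\qquad\square$$

*Proof of Lemma 5.* Let $\varphi$ define $L$, and take $d$ from Theorem 1(a). Write each of the finitely many sets $W(\varphi,\delta)$ as a finite union of linear sets. Let $B$ bound the coordinates of all their base vectors $\mathbf b$, and put $K=m+B$.

Let $\bar g$ have pattern $\delta$ and size vector $\mathbf s$. Choose $u$ and $r$ as in Appendix A.1. The path $r$ is longer than $B$, so $s_u>B$. Hence a linear set containing $\mathbf s$ has a period $\mathbf q$ with $q_u>0$. For each $k$, the vector $\mathbf s+k\mathbf q$ is the size vector of some $\bar g_k\in L$ with pattern $\delta$. Put $q=q_u$, and let $t$ have sort $\sigma$ and size $c+kq$, with $k$ large.

Start from the identity assignment and change the value at $u$ to $u[r\leftarrow t]$, which has size $s_u+kq_u$. For large $k$, this avoids the finitely many values excluded by Lemma A.1. Next, treat in turn the other frontier nodes $z$ with $q_z>0$. The size $s_z+kq_z$ is attained in the sort of $z$, as $\bar g_k$ shows. Since the signature is expanding, for large $k$ more than $m^2$ terms of that sort have this size. By Lemma A.1, one of them keeps the assignment injective. The lower bound on $k$ does not depend on $t$.

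The final assignment $\theta$ gives a tuple $\theta\bar g$ with pattern $\delta$. Its frontier sizes, and hence all its node sizes, are those of $\bar g_k$. So $\theta\bar g\in L$ by Theorem 1(a). By construction, it has $t$ at $p$ and the same constructors as $\bar g$ above $p$. □

## B Regular Invariants from Finite Models

For completeness, we include the soundness theorem for the inference method of [9]. The argument is theirs in condensed form, and nothing above depends on it.

Let $\mathcal S$ be a program with quantifier-free constraints in negation normal form. Obtain $\mathcal S'$ by replacing each literal $t\ne u$ with a new atom $diseq(t,u)$. Then add the clauses $diseq(f(\bar x),g(\bar y))$ for distinct constructors $f,g$ of one sort, and $diseq(x_i,y_i)\to diseq(f(\bar x),f(\bar y))$ for every constructor $f$ and index $i$.

**Proposition B.1** ([9, Theorem 5])**.** *If $\mathcal S'$ has a finite model $\mathcal M$ with uninterpreted constructors, then $\mathcal S$ belongs to Reg.*

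*Proof.* Let $\mu$ evaluate terms in $\mathcal M$, and interpret each predicate $R$ by $\{\bar a\mid\mu\bar a\in R^{\mathcal M}\}$. These relations are regular, with $\mathcal M$ as the automaton. By induction on terms, $a\ne b$ implies $(\mu a,\mu b)\in diseq^{\mathcal M}$. So $\mu$ takes every true ground instance of a body in $\mathcal S$ to a true instance of the corresponding body in $\mathcal S'$. The head then holds in $\mathcal M$. Hence it is not $\bot$, and it holds in our interpretation. □

## References

[1] D. Carolillo, Y. Jia, B. Khoussainov and R. Sklinos. Model theory of term algebras revisited. arXiv:2602.01819, 2026.

[2] A. Colmerauer. Equations and inequations on finite and infinite trees. In *FGCS*, 1984.

[3] H. Comon et al. *Tree Automata Techniques and Applications*. 2007.

[4] H. Gaifman. On local and non-local properties. In *Logic Colloquium '81*. North-Holland, 1982.

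[5] S. Ginsburg and E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific Journal of Mathematics* 16, 1966.

[6] L. Hella. Logical hierarchies in PTIME. *Information and Computation* 129, 1996.

[7] L. Hella, L. Libkin and J. Nurmonen. Notions of locality and their logical characterizations over finite models. *Journal of Symbolic Logic* 64, 1999.

[8] H. Hojjat and P. Rümmer. Deciding and interpolating algebraic data types by reduction. arXiv:1801.02367, 2018.

[9] Y. Kostyukov, D. Mordvinov and G. Fedyukovich. Beyond the elementary representations of program invariants over algebraic data types. In *PLDI*, 2021. Numbering refers to the extended version, arXiv:2104.04463.

[10] A. I. Mal'cev. *The Metamathematics of Algebraic Systems*, Chapter 23. North-Holland, 1971.

[11] R. J. Parikh. On context-free languages. *Journal of the ACM* 13, 1966.

[12] T. Zhang, H. B. Sipma and Z. Manna. Decision procedures for term algebras with integer constraints. *Information and Computation* 204, 2006.
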